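\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Three Operator Splitting with Subgradients:\\
Both Rates from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ygs} proved that Three Operator Splitting (TOS) with subgradient steps
has objective error $\mathcal{O}(1/\sqrt{T})$ and infeasibility
$\mathcal{O}(1/T)$. They obtain the two rates from two separate analyses of the
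iteration. We give a shorter proof, with the same constants, in which the second
analysis disappears. The estimate for the objective has a final term that is
normally discarded. Keeping it gives a quadratic inequality for the
infeasibility. The proof uses only convexity, Young's inequality, and one
telescoping sum. The same estimate yields their theorems on stochastic gradients
and adaptive step-sizes.
\end{abstract}

\section{Introduction}

Consider the minimization of a sum of three convex functions,
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\quad \phi(x):=f(x)+g(x)+h(x).
\end{equation}
Here $f$ is finite, while $g$ and $h$ are proper and lower semicontinuous and may
encode constraints. We suppose throughout that a minimizer exists and that the
domains of $g$ and $h$ share a relative interior point.

Three Operator Splitting \citep{dy17} treats $g$ and $h$ by separate proximal
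steps. It therefore produces two sequences, $z_t$ for $g$ and $x_t$ for $h$, and
a convergence theorem has to control both the objective and the disagreement
between these sequences, which we call the infeasibility. The main theorem of
\citet[Theorem~1]{ygs} does so when $f$ is nonsmooth and is accessed through
bounded subgradients.

Their proof has three parts. One characterizes the fixed points $y_\star$ of TOS
(their Appendix~B). Another bounds the distance from the state $y_t$ of the
method to $y_\star$, using firm non-expansivity of both prox-operators and
monotonicity of $\partial f$ (Appendix~C); this gives the infeasibility rate. The
last derives a different recursion, for the distance from $y_t$ to a solution,
which gives the objective rate (Appendix~D.1).

\textbf{Contributions.} We show that the recursion for the objective already
contains the infeasibility rate. The infeasibility of the averaged iterates
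equals $\norm{y_{T+1}-y_0}/(T+1)$. If this displacement is large, the recursion
forces the objective error to be negative by a \emph{quadratic} amount, whereas
optimality allows only a \emph{linear} amount. So the displacement is bounded.

Section~\ref{sec:nonsmooth} turns this observation into a complete proof. It
needs no separate boundedness theorem and does not invoke non-expansivity or
monotonicity. The remaining recursion also has a shorter derivation, because its
inner products collapse into one. Sections~\ref{sec:stochastic}
and~\ref{sec:adaptive} deduce the stochastic and adaptive results from the same
recursion. Our Theorems~1--5 correspond to Theorems~1--5 of \citet{ygs}.

\textbf{Notation.} We write $x_\star$ for a minimizer of \eqref{eq:problem},
$\phi_\star$ for the minimum, and
\[
\Phi(z,x):=f(z)+g(z)+h(x)-\phi_\star
\]
for the objective error, a convex function of $(z,x)$. The prox-operator is
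characterized by
\begin{equation}\label{eq:prox}
z=\prox_{\gamma g}(y)\iff y-z\in\gamma\,\partial g(z).
\end{equation}
For $\rho,a,b\ge0$ we use the implication
\begin{equation}\label{eq:quadratic}
\rho^2\le a\rho+b^2\implies\rho\le a+b,
\end{equation}
which holds because $\rho>a+b$ gives $\rho(\rho-a)>b^2$.

\section{Background and related work}

\textit{Smooth setting.} Our two ingredients are versions of the upper and lower
``fundamental inequalities'' of \citet[Propositions~4 and~5 in the arXiv
version]{dy16} for two-operator splitting. \citet{davis15} and \citet{dy17}
extend that analysis to a third, smooth term. In this line of work the iterates
are controlled by Fej\'er monotonicity; see, for example, the feasibility bound
in \citep[Theorem~3.1]{davis15}. That property is lost with subgradient steps.
\citet{pg18} and \citet{nguyen25} analyze TOS through a primal-dual gap, again
for smooth $f$.

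\textit{Nonsmooth and stochastic settings.} The proof of \citet{ygs} is the only
earlier proof of Theorem~\ref{thm:main} that we know. The case $\lambda=0$ of our
Lemma~\ref{lem:step} is essentially their one-step estimate. Estimates with a
free multiplier are familiar from ADMM, where \citet{ouyang12} use one to get
$\mathcal{O}(1/\sqrt{T})$ for a weighted sum of objective error and
infeasibility. Extracting feasibility with an optimal multiplier is also a
standard device \citep[Chapter~3]{beck17}. We add the observation that for TOS
this device, applied with the final term of the telescoping sum, replaces the
boundedness analysis. Absorbing the free vector into the subgradient term
preserves the constants for every~$T$.

\textit{Adaptive step-sizes.} The step-size in Section~\ref{sec:adaptive} is the
AdaGrad-type rule of \citet{ygs}. The scalar arguments there are known: the
self-bounding argument follows \citet{levy17}, and the index shift in the sum of
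squared steps appears in \citet{lo19}.

\section{TOS in the Nonsmooth Setting}\label{sec:nonsmooth}

\begin{algorithm}[ht]
\caption{Three Operator Splitting}\label{alg:tos}
\begin{algorithmic}
\STATE \textbf{Input:} $y_0\in\R^n$ and step-sizes $\gamma_t>0$
\FOR{$t=0,1,\ldots,T$}
\STATE $z_t=\prox_{\gamma_t g}(y_t)$
\STATE Obtain a vector $u_t\in\R^n$
\STATE $x_t=\prox_{\gamma_t h}(2z_t-y_t-\gamma_tu_t)$
\STATE $y_{t+1}=y_t-z_t+x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All our results follow from one estimate for Algorithm~\ref{alg:tos}, valid for
arbitrary vectors $u_t$. It concerns the objective error with $f$ linearized,
\[
\ell_t:=\ip{u_t}{z_t-x_\star}+g(z_t)-g(x_\star)+h(x_t)-h(x_\star).
\]

\begin{lemma}[One step of TOS]\label{lem:step}
For every solution $x_\star$ and every $\lambda\in\R^n$,
\begin{equation}\label{eq:step}
2\gamma_t\ell_t+2\gamma_t\ip{\lambda}{y_{t+1}-y_t}
\le\norm{y_t-x_\star}^2-\norm{y_{t+1}-x_\star}^2+\gamma_t^2\norm{u_t-\lambda}^2.
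\end{equation}
\end{lemma}

\begin{proof}
Put $d=z_t-x_t=y_t-y_{t+1}$ and $s=y_t-z_t+\gamma_tu_t$. By \eqref{eq:prox}, we
have $s-\gamma_tu_t\in\gamma_t\partial g(z_t)$ and
$d-s\in\gamma_t\partial h(x_t)$. Hence
\[
\gamma_t\ell_t\le\ip{s}{z_t-x_\star}+\ip{d-s}{x_t-x_\star}
=\ip{d}{x_t+s-x_\star}=\ip{d}{y_{t+1}-x_\star+\gamma_tu_t}.
\]
Subtract $\gamma_t\ip{d}{\lambda}$, multiply by $2$, and use Young's inequality
$2\gamma_t\ip{d}{u_t-\lambda}\le\norm{d}^2+\gamma_t^2\norm{u_t-\lambda}^2$.
This gives \eqref{eq:step}, since
$2\ip{d}{y_{t+1}-x_\star}+\norm{d}^2=\norm{y_t-x_\star}^2-\norm{y_{t+1}-x_\star}^2$.
\end{proof}

\textbf{Fixed points.} A fixed point of TOS with step-size $\gamma$ is a pair
$(y_\star,u_\star)$ such that
\[
z_\star:=\prox_{\gamma g}(y_\star)
=\prox_{\gamma h}(2z_\star-y_\star-\gamma u_\star)
\quad\text{and}\quad u_\star\in\partial f(z_\star).
\]
By \eqref{eq:prox}, the vector $y_\star-z_\star+\gamma u_\star$ is then a
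subgradient of $\gamma(f+g)$ at $z_\star$, and its negative is a subgradient of
$\gamma h$ at $z_\star$. So $z_\star$ solves \eqref{eq:problem},\footnote{The
converse is needed only to know that fixed points exist. Under our assumption on
the domains, $\partial\phi=\partial f+\partial g+\partial h$
\citep[Theorem~23.8]{rock70}. Write $0=u+v+w$ accordingly at a solution
$x_\star$. Then $(x_\star+\gamma v,u)$ is a fixed point by \eqref{eq:prox}.}
and the two subgradient inequalities add up to
\begin{equation}\label{eq:lower}
\gamma\,\Phi(z,x)\ge\ip{y_\star-z_\star+\gamma u_\star}{z-x}
\qquad\text{for all }z,x\in\R^n.
\end{equation}

\textbf{Ergodic sequence.} Let $\bar z_t$ and $\bar x_t$ be the means of
$z_0,\ldots,z_t$ and $x_0,\ldots,x_t$. The update of $y_t$ gives
\begin{equation}\label{eq:displacement}
(t+1)(\bar x_t-\bar z_t)=y_{t+1}-y_0.
\end{equation}

We can now prove the main theorem. The constant $c$ is called $\gamma_0$ in
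\citep{ygs}.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:tos} with $u_t\in\partial f(z_t)$ and
$\gamma_t=\gamma=c/\sqrt{T+1}$, where $c>0$. Let $x_\star$ be a solution, let
$(y_\star,u_\star)$ be a fixed point, and set
$D=\max\{\norm{y_0-x_\star},\norm{y_0-y_\star}\}$. If the subgradients
$u_0,\ldots,u_T,u_\star$ have norm at most $G_f$, then
\begin{align}
f(\bar z_T)+g(\bar z_T)+h(\bar x_T)-\phi_\star
&\le\frac{1}{2\sqrt{T+1}}\Big(\frac{D^2}{c}+cG_f^2\Big),\label{eq:objective}\\
\norm{\bar x_T-\bar z_T}&\le\frac{2}{T+1}\,(D+cG_f).\label{eq:infeasibility}
\end{align}
\end{theorem}

\begin{proof}
Put $r=y_{T+1}-y_0$. Since $u_t\in\partial f(z_t)$, we have
$\Phi(z_t,x_t)\le\ell_t$. Sum \eqref{eq:step} over $t$ and apply Jensen's
inequality:
\begin{equation}\label{eq:sum}
2\gamma(T+1)\,\Phi(\bar z_T,\bar x_T)+2\gamma\ip{\lambda}{r}
+\norm{y_0-x_\star+r}^2
\le\norm{y_0-x_\star}^2+\gamma^2\sum_{t=0}^T\norm{u_t-\lambda}^2.
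\end{equation}
Taking $\lambda=0$ and discarding the square on the left gives
\eqref{eq:objective}.

Now keep the square, and use \eqref{eq:sum} with the solution $z_\star$ in place
of $x_\star$. By \eqref{eq:lower} and \eqref{eq:displacement}, its first term is
at least $-2\ip{y_\star-z_\star+\gamma u_\star}{r}$. Expanding the square leaves
\begin{equation}\label{eq:r}
\norm{r}^2+2\ip{y_0-y_\star+\gamma(\lambda-u_\star)}{r}
\le\gamma^2\sum_{t=0}^T\norm{u_t-\lambda}^2.
\end{equation}
Taking $\lambda=u_\star$ gives $\norm{r}^2\le2D\norm{r}+(2cG_f)^2$. By
\eqref{eq:quadratic}, $\norm{r}\le2D+2cG_f$, which is \eqref{eq:infeasibility}.
\end{proof}

\begin{remark}\label{rem:ustar}
The statement in \citep{ygs} displays the bound $G_f$ only for $u_t$, but its
proof applies the bound to $u_\star$ as well, in the step
$\norm{u_t-u_\star}\le2G_f$. The hypotheses of the two proofs are thus the same,
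and they hold whenever $f$ is $G_f$-Lipschitz on $\R^n$. Some condition on
$u_\star$ is necessary. On $\R$, take $f(x)=4|x|$, $g=0$, $h(x)=-3x$, $T=0$,
$c=G_f=1$ and $y_0=u_0=0$. The only fixed point is $(y_\star,u_\star)=(0,3)$, so
$D=0$, yet $|x_0-z_0|=3>2$.
\end{remark}

Our proof also shows what holds when only the computed subgradients are bounded.

\begin{corollary}\label{cor:free}
Omit the bound on $u_\star$ from Theorem~\ref{thm:main}. Then
\eqref{eq:objective} still holds, and
\[
\norm{\bar x_T-\bar z_T}
\le\frac{1}{T+1}\Big(2D+cG_f+\frac{2c\norm{u_\star}}{\sqrt{T+1}}\Big).
\]
In particular, \eqref{eq:infeasibility} holds whenever
$2\norm{u_\star}\le G_f\sqrt{T+1}$.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:objective} did not involve $u_\star$. For the second
claim, take $\lambda=0$ in \eqref{eq:r} and apply \eqref{eq:quadratic}.
\end{proof}

\section{TOS in the Stochastic Setting}\label{sec:stochastic}

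Noise in the subgradients adds one term of mean zero to the proof above.

\begin{theorem}\label{thm:stochastic}
Let $\gamma$, $x_\star$, $(y_\star,u_\star)$ and $D$ be as in
Theorem~\ref{thm:main}. Suppose that the vectors $u_t$ are random, with
\[
\hat u_t:=\E[u_t\mid z_t]\in\partial f(z_t)
\quad\text{and}\quad\E\norm{u_t-\hat u_t}^2\le\sigma^2.
\]
If $\hat u_0,\ldots,\hat u_T,u_\star$ have norm at most $G_f$, then
\begin{align*}
\E\,\Phi(\bar z_T,\bar x_T)
&\le\frac{1}{2\sqrt{T+1}}\Big(\frac{D^2}{c}+c(G_f^2+\sigma^2)\Big),\\
\E\norm{\bar x_T-\bar z_T}
&\le\frac{2}{T+1}\Big(D+c\Big(G_f+\frac{\sigma}{2}\Big)\Big).
\end{align*}
\end{theorem}

\begin{proof}
The iterates are Lipschitz functions of $u_0,\ldots,u_T$, hence square
integrable. We now have
$\Phi(z_t,x_t)\le\ell_t+\ip{\hat u_t-u_t}{z_t-x_\star}$, and the added term has
mean zero for any fixed solution $x_\star$. Therefore \eqref{eq:sum} and
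\eqref{eq:r} hold in expectation for each fixed $\lambda$. Moreover,
\[
\E\norm{u_t-\lambda}^2=\E\norm{\hat u_t-\lambda}^2+\E\norm{u_t-\hat u_t}^2
\le(G_f+\norm{\lambda})^2+\sigma^2.
\]
The choice $\lambda=0$ in \eqref{eq:sum} gives the first bound. The choice
$\lambda=u_\star$ in \eqref{eq:r} gives
\[
(\E\norm{r})^2\le\E\norm{r}^2\le2D\,\E\norm{r}+c^2(2G_f+\sigma)^2,
\]
and the second bound follows from \eqref{eq:quadratic}.
\end{proof}

\section{TOS with Adaptive Step-Sizes}\label{sec:adaptive}

Now let $g$ and $h$ be the indicators of closed convex sets $\mathcal G$ and
$\mathcal H$, so that $\ell_t=\ip{u_t}{z_t-x_\star}$. Write $f_\star=f(x_\star)$.
The method \textsc{AdapTos} of \citet{ygs} is Algorithm~\ref{alg:tos} with
\[
\gamma_t=\frac{\alpha}{\sqrt{b_t}},\qquad
b_t=\beta+\sum_{\tau=0}^{t-1}\norm{u_\tau}^2,\qquad\alpha,\beta>0.
\]
Throughout this section we assume $\norm{u_t}\le G_f$ for all $t$, and we put
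\[
D=\norm{y_0-x_\star},\qquad
\Lambda_t=\frac{G_f^2}{\beta}+\log\Big(1+\frac{(t+1)G_f^2}{\beta}\Big),\qquad
D_t^2=D^2+\alpha^2\Lambda_t.
\]
The weighted average of the iterates is
\[
\tilde z_t=\frac{1}{\Gamma_t}\sum_{\tau=0}^t\gamma_\tau z_\tau,
\qquad\text{where}\quad
\Gamma_t=\sum_{\tau=0}^t\gamma_\tau\ge\frac{\alpha(t+1)}{\sqrt{\beta+tG_f^2}}.
\]

Since $\norm{u_\tau}^2/b_{\tau+1}=1-b_\tau/b_{\tau+1}\le\log(b_{\tau+1}/b_\tau)$,
we have
\[
\frac{\norm{u_\tau}^2}{b_\tau}
\le\log\frac{b_{\tau+1}}{b_\tau}
+G_f^2\Big(\frac1{b_\tau}-\frac1{b_{\tau+1}}\Big),
\qquad\text{so}\qquad
\sum_{\tau=0}^t\gamma_\tau^2\norm{u_\tau}^2\le\alpha^2\Lambda_t.
\]
Summing \eqref{eq:step} with $\lambda=0$ therefore gives
\begin{equation}\label{eq:adaptive}
2\sum_{\tau=0}^t\gamma_\tau\ell_\tau+\norm{y_{t+1}-x_\star}^2\le D_t^2.
\end{equation}
Also, $\bar x_t\in\mathcal H$ and \eqref{eq:displacement} give
\begin{equation}\label{eq:dist}
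\dist(\bar z_t,\mathcal H)\le\frac{D+\norm{y_{t+1}-x_\star}}{t+1}.
\end{equation}

\begin{theorem}\label{thm:ada-nonsmooth}
If $u_t\in\partial f(z_t)$ for all $t$, then
\[
f(\tilde z_t)-f_\star\le\frac{D_t^2\sqrt{\beta+tG_f^2}}{2\alpha(t+1)}
\quad\text{and}\quad
\dist(\bar z_t,\mathcal H)\le\frac{2D}{t+1}+\alpha\sqrt{\frac{\Lambda_t}{t+1}}.
\]
\end{theorem}

\begin{proof}
As $f(z_\tau)-f_\star\le\ell_\tau$, Jensen's inequality and \eqref{eq:adaptive}
give $f(\tilde z_t)-f_\star\le D_t^2/(2\Gamma_t)$. For the second bound we argue
as in \citep{ygs}. The point $z_\tau$ is the projection of $y_\tau$ onto a convex
set containing $x_\star$, so $-\ell_\tau\le\norm{u_\tau}\norm{y_\tau-x_\star}$.
Then \eqref{eq:step} with $\lambda=0$ yields
$\norm{y_{\tau+1}-x_\star}\le\norm{y_\tau-x_\star}+\gamma_\tau\norm{u_\tau}$.
Summing and using Cauchy--Schwarz, we get
$\norm{y_{t+1}-x_\star}\le D+\alpha\sqrt{(t+1)\Lambda_t}$. Insert this into
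\eqref{eq:dist}.
\end{proof}

For smooth $f$ we use the Baillon--Haddad theorem in the form given by
\citet[Theorem~3.1]{pv21}: if a convex function $f$ has an $L$-Lipschitz gradient
on an open convex set, then
$\norm{\nabla f(a)-\nabla f(b)}^2\le L\ip{\nabla f(a)-\nabla f(b)}{a-b}$ for all
$a,b$ in that set.

\begin{theorem}\label{thm:ada-smooth}
Let $f$ be $L_f$-smooth on $\mathcal G$, let $u_t=\nabla f(z_t)$, and let the
solution $x_\star$ be an interior point of $\mathcal G\cap\mathcal H$. Then
\[
f(\bar z_t)-f_\star
\le\frac{1}{t+1}\Big(\frac{L_fD_t^4}{4\alpha^2}
+\frac{\sqrt\beta\,D_t^2}{2\alpha}\Big)
\quad\text{and}\quad
\dist(\bar z_t,\mathcal H)\le\frac{D+D_t}{t+1}.
\]
\end{theorem}

\begin{proof}
The Baillon--Haddad inequality extends by continuity from the interior of
$\mathcal G$ to $\mathcal G$. Since $\nabla f(x_\star)=0$, it gives
$\norm{u_\tau}^2\le L_f\ell_\tau$. Also $\ell_\tau\ge f(z_\tau)-f_\star\ge0$, so
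\eqref{eq:adaptive} and \eqref{eq:dist} prove the second bound. Put
$S=\sum_{\tau=0}^t\ell_\tau$ and $A=D_t^2/(2\alpha)$. The step-sizes are
non-increasing, so \eqref{eq:adaptive} gives $2\gamma_tS\le D_t^2$. Hence
$S^2\le A^2b_t\le A^2(L_fS+\beta)$, and \eqref{eq:quadratic} yields
$S\le A^2L_f+A\sqrt\beta$. Finally, $f(\bar z_t)-f_\star\le S/(t+1)$ by
convexity.
\end{proof}

In the stochastic case the step-size is random, so the oracle must be unbiased
given both $z_t$ and $\gamma_t$. This holds under the conditional independence of
$u_t$ and $\gamma_t$ given $z_t$ that is used in \citep{ygs}.

\begin{theorem}\label{thm:ada-stochastic}
Let $\E[u_t\mid z_t,\gamma_t]\in\partial f(z_t)$ almost surely, and let the
solution $x_\star$ be an interior point of $\mathcal G\cap\mathcal H$. Then
\[
\E[f(\tilde z_t)-f_\star]\le\frac{D_t^2\sqrt{\beta+tG_f^2}}{2\alpha(t+1)}
\quad\text{and}\quad
\E\,\dist(\bar z_t,\mathcal H)\le\frac{D+D_t}{t+1}.
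\]
\end{theorem}

\begin{proof}
We have $\E[\gamma_\tau\ell_\tau]\ge\E[\gamma_\tau(f(z_\tau)-f_\star)]$, so
\eqref{eq:adaptive} and Jensen's inequality give
\[
2\,\E\big[\Gamma_t\,(f(\tilde z_t)-f_\star)\big]
+\E\norm{y_{t+1}-x_\star}^2\le D_t^2.
\]
An interior solution minimizes $f$ over $\R^n$, so $f(\tilde z_t)-f_\star\ge0$.
The lower bound on $\Gamma_t$ now proves the first claim. We also get
$\E\norm{y_{t+1}-x_\star}\le D_t$, and \eqref{eq:dist} proves the second.
\end{proof}

\citet{ygs} state these three theorems in $\tilde{\mathcal O}$ notation and give
explicit bounds in their Appendix~E. Each bound above is at most its counterpart
there, because $\Lambda_t\le2+4G_f^2/\beta+2\log(1+tG_f^2/\beta)$.

\section{Conclusions}

The objective and infeasibility rates of TOS with subgradients both follow from
inequality \eqref{eq:sum}. Discarding its final square gives the first, and
comparing that square with the optimality condition gives the second. The
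stochastic and adaptive guarantees come from the same one-step estimate.

We have not addressed two questions. (i)~Corollary~\ref{cor:free} lowers the
coefficient of $cG_f$ in the infeasibility bound from $2$ to $1+o(1)$, and we do
not know the best coefficient. (ii)~Theorems~\ref{thm:ada-smooth}
and~\ref{thm:ada-stochastic} keep the original assumption of an interior
solution, and we have not determined the rates without it.

\begin{thebibliography}{99}

\bibitem[Beck(2017)]{beck17}
Beck, A.
\newblock \emph{First-Order Methods in Optimization}.
\newblock SIAM, 2017.

\bibitem[Davis(2015)]{davis15}
Davis, D.
\newblock Convergence rate analysis of the forward-Douglas--Rachford splitting
scheme.
\newblock \emph{SIAM Journal on Optimization}, 25(3), 2015. arXiv:1410.2654.

\bibitem[Davis \& Yin(2016)]{dy16}
Davis, D. and Yin, W.
\newblock Convergence rate analysis of several splitting schemes.
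\newblock In \emph{Splitting Methods in Communication, Imaging, Science, and
Engineering}. Springer, 2016. arXiv:1406.4834.

\bibitem[Davis \& Yin(2017)]{dy17}
Davis, D. and Yin, W.
\newblock A three-operator splitting scheme and its optimization applications.
\newblock \emph{Set-Valued and Variational Analysis}, 25(4):829--858, 2017.

\bibitem[Levy(2017)]{levy17}
Levy, K.~Y.
\newblock Online to offline conversions, universality and adaptive minibatch
sizes.
\newblock In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem[Li \& Orabona(2019)]{lo19}
Li, X. and Orabona, F.
\newblock On the convergence of stochastic gradient descent with adaptive
stepsizes.
\newblock In \emph{International Conference on Artificial Intelligence and
Statistics}, 2019.

\bibitem[Nguyen et~al.(2025)]{nguyen25}
Nguyen, E.~D.~H., Suh, J.~J., Jiang, X., and Ma, S.
\newblock Exact worst-case convergence rates for Douglas--Rachford and
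Davis--Yin splitting methods.
\newblock arXiv:2506.23475, 2025.

\bibitem[Ouyang et~al.(2012)]{ouyang12}
Ouyang, H., He, N., and Gray, A.
\newblock Stochastic ADMM for nonsmooth optimization.
\newblock arXiv:1211.0632, 2012.

\bibitem[Pedregosa \& Gidel(2018)]{pg18}
Pedregosa, F. and Gidel, G.
\newblock Adaptive three operator splitting.
\newblock In \emph{International Conference on Machine Learning},
pp.\ 4085--4094, 2018.

\bibitem[P\'erez-Aros \& Vilches(2021)]{pv21}
P\'erez-Aros, P. and Vilches, E.
\newblock An enhanced Baillon--Haddad theorem for convex functions defined on
convex sets.
\newblock \emph{Applied Mathematics \& Optimization}, 83(3):2241--2252, 2021.
arXiv:1904.04885.

\bibitem[Rockafellar(1970)]{rock70}
Rockafellar, R.~T.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem[Yurtsever et~al.(2021)]{ygs}
Yurtsever, A., Gu, A., and Sra, S.
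\newblock Three operator splitting with subgradients, stochastic gradients, and
adaptive learning rates.
\newblock In \emph{Advances in Neural Information Processing Systems 34}, 2021.
arXiv:2110.03274.

\end{thebibliography}
\end{document}
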